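# Proportional asymptotics of piecewise exponential and Cox models with non-Gaussian, time-dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized piecewise exponential and Cox regression when the number of covariates may grow in proportion to the number of subjects. The covariates are stochastic processes in time, obtained by mixing independent sub-Gaussian paths. The penalty is any convex function with bounded domain, and no model is assumed for the event and censoring times. We prove that the optimal penalized log-likelihood is asymptotically equal to the saddle value of a deterministic surrogate, built from the law of one subject and one Gaussian vector. For strongly convex penalties the surrogate also determines every Lipschitz statistic of the estimator. Special cases are Massa's theorem for the piecewise exponential model with standard Gaussian covariates, and its conjectured extensions to sub-Gaussian covariates and to the Cox model. The proof replaces blocks of subjects by Gaussian linear terms and uses no Gaussian min-max inequality.

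## 1 INTRODUCTION

The Cox model [1] and its piecewise exponential version [2] are standard tools for relating patient characteristics to the time of a clinical event. Both accept covariates that change during follow-up, such as laboratory values and treatment status. For a fixed number $p$ of covariates and a growing number $n$ of subjects, Andersen and Gill [3] developed the theory of the Cox model in this generality. For large $p$, the lasso and related methods have guarantees when the signal is sparse [4, 5].

When $p$ is proportional to $n$ and the signal is dense, estimators are inconsistent, and the aim is to compute their limiting behaviour exactly. This has been done for many regression problems by leave-one-out arguments [6] and by the Convex Gaussian Min-Max Theorem (CGMT) [7]. For the Cox model, heuristic predictions come from the replica method [8, 9], and Massa and Coolen [9] conjecture that theirs do not require Gaussian covariates. Zhang, Zhou and Ye [10] apply the CGMT to the unpenalized partial likelihood with Gaussian covariates, assuming the convergence of certain empirical processes.

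Our starting point is the theorem of Massa [11]. It gives the limit of the optimal ridge penalized log-likelihood of a piecewise exponential model with fixed knots. The covariates there are standard Gaussian and constant in time, the event time depends on one linear index, and censoring is independent. That paper leaves open the Cox model and sub-Gaussian covariates.

Outside survival analysis, Gaussian formulas have been transferred to other designs in [12, 13, 14]. Closest in form to our result are [15, 16], which develop surrogates for non-Gaussian empirical risk minimization. Gaussian problems with several indices or dependent rows are treated in [17, 18, 19]. To our knowledge, these works concern sums of losses that each involve finitely many linear predictors. Here each subject enters through the exponential of a whole path, and the partial likelihood couples all subjects through the risk sets.

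In this paper we extend the theorem of [11] simultaneously to:

- the Cox partial likelihood;
- correlated, non-Gaussian covariates that vary in continuous time;
- arbitrary dependence of the event and censoring times on the covariates;
- convex penalties that need not be smooth or separable.

The proof is a replacement argument in the tradition of Lindeberg, as are those of [12, 13, 14], but subjects are replaced by linear terms and not by Gaussian subjects. Choosing the variance of these terms along the way is in the spirit of adaptive interpolation [20]. We also use a leave-one-out bound as in [6], the support function proof of the law of large numbers for random sets [21], and the representation of the partial likelihood as a profile likelihood [22].

Section 2 describes the models and Section 3 states the results. Section 4 outlines the proof, which is given in full in the appendices. Section 5 lists examples and Section 6 concludes.

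## 2 SETTING

We observe $n$ independent copies of $O=(X(\cdot),T,\Delta)$, whose law may depend on $n$. Here $X(t)\in\mathbb R^p$ for $t$ in a fixed interval $[0,t_*]$, the observed time is $T\in[0,t_*]$, and $\Delta\in\{0,1\}$ is the event indicator. Put $Y(t)=\mathbf 1[T\ge t]$.

We write $P_n$ for the sample average, a prime for the scalar product, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_\infty$ for the supremum over time. A variable $x$ is $K$-sub-Gaussian if $\mathbb Ee^{x^2/K^2}\le2$. We assume the following for a constant $K\ge\max(1,t_*)$ independent of $n$.

**(A1)** $X(t)=A(t)\xi(t)$, where $A$ is a deterministic càdlàg $p\times d$ matrix function with $p,d\le Kn$ and $\|A(t)\|\le K$. The processes $\xi_1,\dots,\xi_d$ are independent, centred and càdlàg, and each $\|\xi_j\|_\infty$ is $K$-sub-Gaussian.

**(A2)** For every unit vector $\beta$, the variable $\|X'\beta\|_\infty$ is $K$-sub-Gaussian.

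**(A3)** For every $\delta>0$, the interval $[0,t_*]$ can be partitioned into intervals $I$, whose number is bounded uniformly in $n$, such that
$$\sup_{s,t\in I}\|A(s)-A(t)\|\le\delta,\qquad \max_j\ \mathbb E\sup_{s,t\in I}|\xi_j(s)-\xi_j(t)|^2\le\delta^2 .$$
Single points count as intervals.

**(A4)** For the Cox model only, $P[T=t_*]\ge1/K$.

For covariates constant in time, (A1) implies (A2) and (A3) after enlarging $K$. Condition (A4) is the usual requirement that a positive fraction of subjects reaches the end of the study. Nothing else is assumed about the law of $(T,\Delta)$ given $X$.

**Piecewise exponential model.** The parameter is $\theta=(\beta,\omega)\in\mathbb R^p\times\mathbb R^\ell$. Let $\psi(t)\in\mathbb R^\ell$ collect the indicators of the intervals between the knots. We use only that $\psi$ is deterministic and measurable with $\|\psi(t)\|\le1$, so $\ell$ may depend on $n$. With $u_\theta(t)=X(t)'\beta+\psi(t)'\omega$ and $\vartheta$ the Lebesgue measure on $[0,t_*]$, the objective is
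$$\mathfrak L_n(\theta)=P_n\Big[\int Ye^{u_\theta}\,d\vartheta-\Delta u_\theta(T)\Big]+R(\theta).\tag{1}$$

**Cox model.** The parameter is $\theta=\beta$, and $u_\theta(t)=X(t)'\beta$. With $W_n(t,\beta)=P_n[Y(t)e^{X(t)'\beta}]$, the objective is
$$\mathfrak L_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\big\{1+\log W_n(T_i,\beta)-X_i(T_i)'\beta\big\}+R(\beta).\tag{2}$$
Up to a term free of $\beta$, this is the penalized negative log partial likelihood, with Breslow's convention for ties. In this model we set $\vartheta(dt)=P[T\in dt,\Delta=1]$.

The penalty $R$ may depend on $n$. It is any closed proper convex function equal to $+\infty$ outside the ball $\|\theta\|\le K$.

The ball is harmless for a penalty that is $\eta$-strongly convex, with $\eta>0$ fixed, and minimal at $0$. By Lemma A.2, restricting such a penalty to a large fixed ball leaves the estimator unchanged with probability tending to one. We make this restriction implicitly. This covers the ridge penalty $\frac\eta2\|\beta\|^2+\frac\alpha2\|\omega\|^2$ of [11] and the elastic net.

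## 3 TECHNICAL RESULTS

The surrogate is expressed through the residual of a single subject.

**Definition 1 (SURROGATE OBJECTIVE).** Let $\mathcal U$ be the set of bounded measurable functions $\mu(t,O)\ge0$ that vanish for $t>T$. In the Cox model we also require $\mathbb E\mu(t,O)=1$ for all $t$. The residual of $\mu$ is the random signed measure
$$\nu_\mu(dt)=\mu(t,O)\,\vartheta(dt)-\Delta\,\delta_T(dt).$$
Let $h(x)=x\log x-x$, and let $\bar X$ be a copy of $X$ independent of $O$. Define
$$\mathcal D(\theta,\mu)=\mathbb E\Big[\int u_\theta\,d\nu_\mu-\int h(\mu)\,d\vartheta\Big],\qquad \Sigma(\mu)=\mathbb E\Big[\Big(\int\bar X\,d\nu_\mu\Big)\Big(\int\bar X\,d\nu_\mu\Big)^{\!\top}\Big].$$
For a positive semidefinite $p\times p$ matrix $S$ and $G\sim\mathcal N(0,I_p)$, set
$$\Psi_S(\theta)=\sup\{\mathcal D(\theta,\mu):\mu\in\mathcal U,\ \Sigma(\mu)\preceq S\},$$
$$\mathcal L_n(S)=\mathbb E\min_\theta\Big\{\Psi_S(\theta)+\frac{G'S^{1/2}\beta}{\sqrt n}+R(\theta)\Big\},\qquad \mathcal L_n=\sup_S\mathcal L_n(S).\tag{3}$$

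We call $S$ feasible if some $\mu$ meets the constraint. In that case $\Psi_S$ is finite and convex, and otherwise $\mathcal L_n(S)=-\infty$. Without the constraint, the supremum over $\mu$ is the population risk. Enlarging $S$ therefore moves $\Psi_S$ towards the population risk, at the price of more noise.

**Theorem 1 (ASYMPTOTICALLY EQUIVALENT ONE-SUBJECT PROBLEM).** In both models, under the assumptions of Section 2, for every $\epsilon>0$,
$$P\Big[\,\big|\min_\theta\mathfrak L_n(\theta)-\mathcal L_n\big|>\epsilon\Big]\longrightarrow0 .$$
Moreover, there is $k$ independent of $n$ such that, for large $n$, we have $\mathcal L_n(S)\ge\mathcal L_n-\epsilon$ for some matrix of the form
$$S=\sum_{a,b=1}^k\Gamma_{ab}\,\mathbb E[X(t_a)X(t_b)^\top]+\gamma I,\qquad\Gamma\succeq0,\quad\gamma\ge0.\tag{4}$$

The effective order parameter is thus a covariance $\Gamma$ in time. The surrogate also describes the estimator.

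**Theorem 2 (SURROGATE FOR THE ESTIMATOR).** Suppose in addition that $R$ is $\eta$-strongly convex for a fixed $\eta>0$. Let $\hat\theta_n$ minimize $\mathfrak L_n$. Take any $S_n$ with $\mathcal L_n-\mathcal L_n(S_n)\to0$, and let $\tilde\theta_n$ be the minimizer in (3) for $S=S_n$. Then, for every sequence of 1-Lipschitz functions $F_n$,
$$F_n(\hat\theta_n)-\mathbb EF_n(\tilde\theta_n)\xrightarrow{P}0 .$$

For covariates constant in time, (3) can be written with the Moreau envelope $\mathcal M_g(x,\tau)=\min_y\{g(y)+(y-x)^2/(2\tau)\}$. For a bounded function $\omega(\cdot)$ put
$$\Lambda_\omega(t)=\int_{[0,t]}e^{\omega}d\vartheta,\qquad g_\omega(x)=\Lambda_\omega(T)e^x-\Delta x .$$
In the piecewise exponential model $\omega(t)=\psi(t)'\omega$. In the Cox model $\omega$ ranges over all bounded Borel functions.

**Corollary 1 (COVARIATES CONSTANT IN TIME).** If $X$ does not depend on time and has covariance $\Sigma_X\ne0$, then
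$$\mathcal L_n=\sup_{\phi\ge0}\mathbb E_G\inf_{\beta,\omega}\inf_{\tau>0}\Big\{\mathbb E_O\big[\mathcal M_{g_\omega}(X'\beta,\tau)-\Delta\omega(T)\big]+\frac{\tau\phi^2}2+\frac{\phi\,G'\Sigma_X^{1/2}\beta}{\sqrt n}+R(\theta)\Big\}.$$

**Corollary 2 (REPLICA SYMMETRIC FORMULA).** Let the coordinates of $X$ be independent copies of a fixed centred càdlàg Gaussian process with covariance $\mathcal K(s,t)$. Suppose that the law of $(T,\Delta)$ given $X$ is a fixed function of the path $Z=X'a$, where $\|a\|=1$. Let $p/n\to\zeta\in(0,\infty)$, let $\psi$ be fixed, and let $R$ be the ridge penalty with $\eta,\alpha>0$. Let $Q$ be a copy of $Z$ independent of $(Z,T,\Delta)$. Then $\min\mathfrak L_n$ converges in probability to
$$\begin{aligned}\inf_{w,\,v\ge0,\,\omega}\ \sup_{\mu}\Big\{&\mathbb E\Big[\int(wZ+vQ+\psi'\omega)\,d\nu_\mu-\int h(\mu)\,d\vartheta\Big]\\&-v\Big(\zeta\,\mathbb E\!\iint\mathcal K\,d\nu_\mu d\nu_\mu\Big)^{1/2}+\frac\eta2(w^2+v^2)+\frac\alpha2\|\omega\|^2\Big\}.\end{aligned}\tag{5}$$
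Here $\mu$ is as in Definition 1, with $(Z,Q,T,\Delta)$ in place of $O$. In the Cox model we assume (A4), and the terms in $\omega$ are absent.

If $\mathcal K\equiv1$, the limit for the piecewise exponential model equals
$$\inf_{w,\,v\ge0,\,\omega}\sup_{\phi\ge0}\inf_{\tau>0}\Big\{\mathbb E\big[\mathcal M_{g_\omega}(wZ+vQ,\tau)-\Delta\omega(T)\big]+\frac{\tau\phi^2}2-\phi v\sqrt\zeta+\frac\eta2(w^2+v^2)+\frac\alpha2\|\omega\|^2\Big\}.\tag{6}$$
For the Cox model it equals (6) with $\alpha=0$ and with the infimum over $\omega$ taken together with that over $\tau$.

After the substitution $\tau\to\tau/\phi$, formula (6) is Theorem 1 of [11]. The next result extends it to sub-Gaussian covariates, as expected in [11]. For strongly convex separable penalties it also establishes the universality conjectured in [9], for the optimal value and the coefficient estimator.

**Corollary 3 (UNIVERSALITY).** Let $X$ be constant in time, with independent, centred, uniformly sub-Gaussian coordinates of variance one, and let $p\le Kn$. Let $(T,\Delta)$ given $X$ have law $P_0(\cdot\,|X'a)$, where $z\mapsto P_0(\cdot\,|z)$ is fixed and continuous in total variation, $\|a\|=1$ and $\max_j|a_j|\to0$. In the Cox model assume (A4). Let $R(\theta)=R_0(\omega)+\sum_jr_j(\beta_j)$, with every term $\eta$-strongly convex and minimal at $0$. Denote by a superscript $G$ the same problem with standard Gaussian covariates. Then, for all 1-Lipschitz $F_n$,
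$$\min\mathfrak L_n-\min\mathfrak L_n^G\xrightarrow{P}0,\qquad F_n(\hat\theta_n)-F_n(\hat\theta_n^G)\xrightarrow{P}0 .$$

Without the condition $\max_j|a_j|\to0$, even the limiting law of $(T,\Delta)$ can depend on the design. Theorems 1 and 2 still apply in that case.

## 4 SKETCH OF THE PROOF OF THEOREM 1

We first continue the exponential in (1) linearly once its slope reaches $L$, so that residuals are bounded. We then split the subjects into blocks of a large fixed size $N$.

Let $H$ be $n$ times the objective without one block, and let $\theta_H$ be its minimizer. By duality, restoring the block raises the minimum by
$$\sup_{m_1,\dots,m_N}\Big\{\sum_{i\le N}d_i(m_i)-\chi_H(z)\Big\}.$$
Here $m_i$ is a candidate fitted intensity for subject $i$, and $d_i$ is the dual form of that subject's loss at $\theta_H$. The vector $z$ is the score of the block. The convex function $\chi_H$ measures the gain from refitting.

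The gradient of $\chi_H$ is Lipschitz with constant $O(1/n)$, and $z$ is a linear image of independent rows. A central limit theorem in each row therefore replaces $z$ by a Gaussian vector at a cost $o(N)$. This holds uniformly over the $m_i$, which is why the outcomes may depend on the covariates in any way (Appendix B).

A block can then be exchanged for $N\Psi_S$ plus a Gaussian linear term. Using one $S$ for all blocks gives the lower bound. For the upper bound, the best $S$ depends on $H$, and hence on blocks that have not yet been replaced. We remove this dependence by applying the pigeonhole principle to an exponential moment. Concavity of $\Psi_S$ in $S$ then merges the blocks (Appendix C).

Appendix D removes the truncation and reduces the Cox model to finitely many baseline parameters. Appendices E and F prove Theorem 2 and the corollaries.

## 5 EXAMPLES

Assumptions (A1)–(A3) hold in the following cases, where $p,d=O(n)$ and $A$ is constant with bounded norm.

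1. *Repeated measurements.* The $\xi_j$ are uniformly sub-Gaussian and change only at a bounded number of common visit times, with any dependence between visits. The supremum in (A2) is then a finite maximum.
2. *Gaussian biomarkers.* The $\xi_j$ are càdlàg Gaussian processes with laws from a fixed finite list. Then (A2) follows from Fernique's theorem.
3. *Treatment switches.* Here $\xi_j(t)=\mathbf 1[U_j\le t]-P[U_j\le t]$, with laws from a fixed finite list. After symmetrizing and ordering the $U_j$, (A2) follows from Lévy's inequality for Rademacher sums.

In cases 2 and 3, the mean square oscillations on $(t-s,t)$ and $(t,t+s)$ vanish as $s\to0$, so (A3) follows by compactness.

The assumptions are preserved when $X(t)$ is replaced by $(b_1(t)X(t),\dots,b_m(t)X(t))$ for fixed càdlàg functions $b_1,\dots,b_m$. The theorems therefore also cover time-varying regression coefficients.

Some exponential integrability is necessary. If $R$ forces $\theta$ to a single point, $T=t_*$ and $\mathbb Ee^{X'\beta}=\infty$, then (1) is finite while $\mathcal L_n=\infty$.

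## 6 CONCLUSION

The saddle point description of [11] is a special case of a formula that holds for the Cox model with time-dependent, non-Gaussian covariates and arbitrary outcomes. The scalar multiplier $\phi$ becomes a covariance of residuals over time.

Our argument gives no rate of convergence, and we do not identify the limit of the Breslow estimator. We also rely on the independence of the latent coordinates in (A1), so designs known only to have asymptotically normal linear predictors are not covered.

## A PRELIMINARY ESTIMATES

We normalize $\min R=0$. Constants $C$ depend only on $K$ unless stated otherwise. We write $|\nu|$ for the total variation of a measure.

We use the Efron–Stein, Gaussian concentration, symmetrization and contraction inequalities [23]. We also use Fan's minimax theorem [24]: a minimum over a compact convex set commutes with a supremum over a convex set, if the function is real-valued, continuous and convex in the first variable, and concave in the second.

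A *$\delta$-partition* is a partition $I_1,\dots,I_k$ as in (A3), with chosen points $t_a\in I_a$. We take $\delta\le1$ and write $t^\pi=t_a$ for $t\in I_a$.

**Lemma A.1 (COVARIATE PATHS).** Let $b=\sup_t\|X(t)\|^2$. For a $\delta$-partition:

(a) $\|\mathrm{Cov}\,X(t)\|\le C$ and $\|\mathrm{Cov}(X(t)-X(t^\pi))\|\le C\delta^2$.

(b) Each moment of $b/n$ is bounded, and $P[b>Cn]=o(1/n)$.

(c) $\mathbb E\sup_t\|X(t)-X(t^\pi)\|^2\le C\delta^2n+o(n)$.

(d) For two independent subjects, $\mathbb E\sup_{s,t}|X_1(s)'X_2(t)|=o(n)$.

*Proof.* Write
$$X(t)-X(t^\pi)=A(t)(\xi(t)-\xi(t^\pi))+(A(t)-A(t^\pi))\xi(t^\pi).$$
Part (a) follows because $\xi(t)$ and its increments have diagonal covariance matrices. Part (b) follows from $\mathbb Ee^{b/K^4}\le2^d$.

On each cell, $\|X(t)-X(t^\pi)\|^2$ is bounded by a sum of $d$ independent variables that do not depend on $t$. This sum has mean at most $C\delta^2n$ and variance $O(n)$. The number of cells is bounded, which gives (c).

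For (d), part (a) gives $\mathbb E(X_1(t_a)'X_2(t_{a'}))^2\le Cn$ at the chosen points. Parts (b) and (c) then bound the expectation in (d) by $C\delta n+o(n)$, and $\delta$ is arbitrary. ∎

**Lemma A.2 (A TYPICAL EVENT).** The following event $\mathcal E_n$ has probability tending to one: $\max_ib_i\le Cn$; $P_n\|u_\theta\|_\infty^2\le C\|\theta\|^2$ for all $\theta$; and, in the Cox model, $P_n[T=t_*]\ge1/(2K)$.

If $R$ is $\eta$-strongly convex and minimal at $0$, with any domain, then on $\mathcal E_n$ the norm $\|\hat\theta_n\|$ is bounded in terms of $K$ and $\eta$.

*Proof.* For a unit vector $\beta$, (A2) gives $P[P_n\|X'\beta\|_\infty^2>s]\le2^ne^{-ns/K^2}$. The map $\beta\mapsto(P_n\|X'\beta\|_\infty^2)^{1/2}$ is a seminorm. A union bound over a $1/2$-net of the sphere, of size at most $5^p$, gives the second property. The other two follow from Lemma A.1(b) and (A4).

On $\mathcal E_n$ the unpenalized objective is at least $-C(1+\|\theta\|)$. In the Cox model this uses Jensen's inequality over the subjects with $T_i=t_*$. At $\theta=0$ it is at most $C$. Hence $\eta\|\hat\theta_n\|^2/2\le C(1+\|\hat\theta_n\|)$. ∎

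We record three properties of $\Sigma(\mu)$. For a unit vector $\beta$ we have $\beta'\Sigma(\mu)\beta=\mathbb Eq(\nu_\mu)$, where $q(\nu)=\mathbb E_{\bar X}(\int\bar X'\beta\,d\nu)^2$ is a nonnegative quadratic form with $q(\nu)\le C|\nu|^2$. So $\Sigma(\mu)$ is convex in $\mu$ for the semidefinite order, and
$$|q(\nu)-q(\tilde\nu)|\le C|\nu-\tilde\nu|\,(|\nu|+|\tilde\nu|).\tag{7}$$

For a $\delta$-partition put $\pi\nu=(\nu(I_a))_{a\le k}$ and
$$\Gamma(\mu)=\mathbb E[(\pi\nu_\mu)(\pi\nu_\mu)^\top],\qquad\Sigma_\pi(\Gamma)=\sum_{a,a'}\Gamma_{aa'}\mathbb E[X(t_a)X(t_{a'})^\top].$$
The linear map $\Sigma_\pi$ preserves the semidefinite order, and $\|\Sigma_\pi(\Gamma)\|\le C\sum|\Gamma_{aa'}|$. Since $\bar X$ is independent of $\nu_\mu$, Minkowski's inequality and Lemma A.1(a) give, for $L\ge1$ and $0\le\mu\le L$,
$$\|\Sigma(\mu)-\Sigma_\pi(\Gamma(\mu))\|\le CL^2\delta.\tag{8}$$

## B ADDING ONE BLOCK OF SUBJECTS

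In Appendices B and C we use the parametrization $\theta=(\beta,\omega)$ of (1), with any deterministic measure $\vartheta$ of mass at most $K$. Fix $L\ge1$ and $\eta>0$. Constants may depend on both, and $C_k$ may also depend on $k$. Define
$$f_L(x)=\max_{0\le m\le L}\{mx-h(m)\},\qquad\ell_i(\theta)=\int Y_if_L(u_{\theta,i})\,d\vartheta-\Delta_iu_{\theta,i}(T_i).$$
Then $0\le f_L\le\exp$, and the derivative of $f_L$ is $\min(e^x,L)$. Let $\mathcal U_L=\{\mu:0\le\mu\le LY\}$.

Let $\mathcal H_n$ be the set of closed proper $n\eta$-strongly convex functions with domain in the ball of radius $K$. For $H\in\mathcal H_n$ with minimizer $\theta_H$, put
$$\chi_H(z)=\min H+z'\theta_H-\min_\theta\{H(\theta)+z'\theta\}.$$
By conjugate duality, $\chi_H$ is convex and its gradient is $1/(n\eta)$-Lipschitz. It vanishes at $0$ together with its gradient. Hence
$$|\chi_H(z)-\chi_H(\tilde z)|\le\|z-\tilde z\|\,(\|z\|+\|\tilde z\|)/(n\eta).\tag{9}$$

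For a block size $N$, let $z_S=(\sqrt NS^{1/2}G,0)$ and $\kappa_H(S)=\mathbb E\chi_H(z_S)$. Adding an independent centred vector $z$ to the argument increases $\mathbb E\chi_H$ by an amount between $0$ and $\mathbb E\|z\|^2/(2n\eta)$. Therefore
$$S\preceq\tilde S+sI,\quad s\ge0\quad\Longrightarrow\quad\kappa_H(S)\le\kappa_H(\tilde S)+CNs.\tag{10}$$

Take subjects $O_1,\dots,O_N$ and functions $m=(m_1,\dots,m_N)$ of time with $0\le m_i\le LY_i$. Write $\nu_i=m_i\vartheta-\Delta_i\delta_{T_i}$, so that $|\nu_i|\le C$. Put
$$z(m)=\sum_i\int(X_i,\psi)\,d\nu_i,\qquad\hat\Gamma(m)=\frac1N\sum_i(\pi\nu_i)(\pi\nu_i)^\top .$$

**Lemma B.1 (UNIFORM GAUSSIAN REPLACEMENT).** For $\delta$-partitions with a bounded number of cells,
$$\limsup_{N\to\infty}\limsup_{n\to\infty}\sup_{H\in\mathcal H_n}\frac1N\mathbb E\sup_m\big|\chi_H(z(m))-\kappa_H(\Sigma_\pi(\hat\Gamma(m)))\big|\le C\delta .$$

*Proof.* All $o(\cdot)$ terms refer to $n\to\infty$ at fixed $N$ and $\delta$. They are uniform in $H$.

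*Step 1: freezing time.* Put $x_i=\pi\nu_i$ and $z^\pi=(\sum_{i,a}x_{ia}X_i(t_a),0)$. Expand the squared norms of $z$ and $z-z^\pi$ over pairs of subjects. Lemma A.1(b,c) bounds the diagonal terms, and Lemma A.1(d) shows that the cross terms are $o(n)$. The $\psi$ component contributes $O(N^2)$. Thus
$$\mathbb E\sup_m\|z\|^2\le CNn+o(n),\qquad\mathbb E\sup_m\|z-z^\pi\|^2\le C\delta^2Nn+o(n).$$
By (9), replacing $z$ with $z^\pi$ costs at most $C\delta N+o(1)$.

*Step 2: concentration.* Fix a deterministic array $x$ with $\sum_a|x_{ia}|\le C$ for each $i$. Then $F=\chi_H(z^\pi)$ is a convex function of the independent vectors $\xi_{ij}=(\xi_{ij}(t_a))_{a\le k}$. Its gradient has norm at most $C_{N,k}\|z^\pi\|/n$.

Let $\bar\xi_{ij}$ be independent copies. By convexity, resampling $\xi_{ij}$ lowers $F$ by at most $\|\nabla_{ij}F\|\,\|\xi_{ij}-\bar\xi_{ij}\|$. The Efron–Stein inequality gives
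$$\mathrm{Var}\,F\le\mathbb E\Big[\|\nabla F\|^2\max_{i,j}\|\xi_{ij}-\bar\xi_{ij}\|^2\Big]\le C_{N,k}\frac{\log n}n .$$
The arrays $x$ form a bounded subset of $\mathbb R^{Nk}$, on which $F$ is Lipschitz with constant $C_{N,k}\sum_ib_i/n$. A finite net therefore yields $\mathbb E\sup_x|F-\mathbb EF|=o(1)$.

*Step 3: the mean.* For deterministic $x$, the vectors
$$y_j=N^{-1/2}\sum_i\big(x_{ia}\xi_{ij}(t_a)\big)_{a\le k},\qquad j\le d,$$
are independent. Each can be coupled with a centred Gaussian vector $\tilde y_j$ of the same covariance so that $\mathbb E\|y_j-\tilde y_j\|^2\le\gamma_N$, where $\gamma_N\to0$ depends only on $K,L,k$. Indeed, any sequence of such sums with $N\to\infty$ has a subsequence along which the covariances converge. Along it, Lyapunov's theorem and convergence of second moments give convergence in quadratic Wasserstein distance.

Make these couplings independently over $j$. The first component of $z^\pi$ is $\sqrt N\sum_aA(t_a)(y_{ja})_{j\le d}$. Substituting $\tilde y$ for $y$ gives a Gaussian vector with covariance $N\Sigma_\pi(\hat\Gamma)$, at mean square distance at most $C_kNn\gamma_N$. By (9),
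$$|\mathbb EF-\kappa_H(\Sigma_\pi(\hat\Gamma))|\le C_kN\sqrt{\gamma_N}.$$
The three steps prove the lemma. ∎

**Proposition B.2 (COST OF A BLOCK).** Define
$$I_H=\min\Big(H+\sum_{i\le N}\ell_i\Big)-\min H,\qquad a_H=\sup_{\mu\in\mathcal U_L}\{N\mathcal D(\theta_H,\mu)-\kappa_H(\Sigma(\mu))\}.$$
Then
$$\lim_{N\to\infty}\limsup_{n\to\infty}\sup_{H\in\mathcal H_n}\frac1N\mathbb E|I_H-a_H|=0.$$

*Proof.* Put $d_i(m_i)=\int u_{\theta_H,i}\,d\nu_i-\int h(m_i)\,d\vartheta$. By the definition of $f_L$,
$$\sum_i\ell_i(\theta)\ge\sum_id_i(m_i)+z(m)'(\theta-\theta_H).$$
Let $\theta^+$ minimize $H+\sum_i\ell_i$. For $m_i=Y_i\min(e^{u_{\theta^+,i}},L)$, the right side is the tangent of the left side at $\theta^+$. Replacing a differentiable convex summand by its tangent at the minimizer does not change the minimum. Hence
$$I_H=\sup_m\Big\{\sum_id_i(m_i)-\chi_H(z(m))\Big\}.\tag{11}$$
Fix a $\delta$-partition, and let $E$ denote the supremum over $m$ in Lemma B.1.

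*Lower bound.* Take $\mu$ within $1$ of the supremum defining $a_H$, and use $m_i=\mu(\cdot,O_i)$ in (11). Then $N^{-1}\sum_id_i$ and $\hat\Gamma$ are averages of independent variables with bounded variances. Their means are $\mathcal D(\theta_H,\mu)$ and $\Gamma(\mu)$. By (8) and (10),
$$\mathbb E(a_H-I_H)_+\le\mathbb EE+C\delta N+C_k\sqrt N.$$

*Upper bound.* Consider the following set of pairs of a real number and a symmetric $k\times k$ matrix:
$$\mathcal C=\{(y,\Gamma):\ y\le\mathcal D(\theta_H,\mu),\ \Gamma\succeq\Gamma(\mu)\text{ for some }\mu\in\mathcal U_L\}.$$
It is convex, because $\mathcal D$ is concave and $\Gamma$ is convex in $\mu$. For $\lambda$ in the Euclidean unit ball of this space, put
$$\sigma_i(\lambda)=\sup_{m_i}\big\langle\lambda,\big(d_i(m_i),(\pi\nu_i)(\pi\nu_i)^\top\big)\big\rangle.$$
The supremum can be restricted to $Y_i$ times a countable $L^1(\vartheta)$-dense family of functions with values in $[0,L]$. Near-maximizers can therefore be chosen measurably in $O_i$. It follows that $\mathbb E\sigma_1(\lambda)\le\sup_{c\in\mathcal C}\langle\lambda,c\rangle$.

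By the dual formula for the distance to a convex set, every point $(N^{-1}\sum_id_i(m_i),\hat\Gamma(m))$ is at distance less than
$$r=\frac1N+\sup_{\|\lambda\|\le1}\Big|\frac1N\sum_i\sigma_i(\lambda)-\mathbb E\sigma_1(\lambda)\Big|$$
from $\mathcal C$. The function $\sigma_i$ vanishes at $0$ and has Lipschitz constant at most $C(1+\|u_{\theta_H,i}\|_\infty)$. A finite net and (A2) give $\mathbb Er\to0$ as $N\to\infty$, uniformly in $n$ and $H$.

So for each $m$ there is $\mu\in\mathcal U_L$ with $\sum_id_i(m_i)\le N\mathcal D(\theta_H,\mu)+Nr$ and $\Gamma(\mu)\preceq\hat\Gamma(m)+rI$. By (8), (10) and (11),
$$I_H\le a_H+E+C\delta N+C_kNr.$$
Apply Lemma B.1 to both bounds, and let $\delta\to0$. ∎

## C CONVERGENCE OF THE TRUNCATED MODEL

Let $V_n^L=\min\{n^{-1}\sum_i\ell_i+R\}$. Define $\Psi^L_S$, $\mathcal L^L_n(S)$ and $\mathcal L_n^L$ as in Definition 1, with $\mathcal U_L$ in place of $\mathcal U$.

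**Proposition C.1 (TRUNCATED MODEL).** We have $V_n^L-\mathcal L_n^L\to0$ in probability. The assertion of Theorem 1 about matrices of the form (4) also holds for $\mathcal L^L_n$.

*Proof.* Adding $\eta\|\theta\|^2/2$ to $R$ changes every value by at most $\eta K^2/2$. We may therefore assume that $R$ is $\eta$-strongly convex.

*Concentration.* Let $\theta^{(i)}$ be the minimizer without subject $i$. The loss $\ell_i$ is $C\sqrt{1+b_i}$-Lipschitz. Restoring subject $i$ therefore changes $nV_n^L$ by an amount between $\ell_i(\theta^{(i)})-C(1+b_i)/n$ and $\ell_i(\theta^{(i)})$. Since $\theta^{(i)}$ is independent of $O_i$, this amount has a bounded second moment. The Efron–Stein inequality gives $\mathrm{Var}\,V_n^L\le C/n$, so it suffices to study $\mathbb EV_n^L$.

*Surrogate blocks.* For feasible $S$, the function $\Psi_S^L$ is convex, and it is $C$-Lipschitz by (A2). The minimizers of $H+z'\theta$ and of $H+N\Psi^L_S+z'\theta$ both lie within $C(N+\|z\|)/n$ of $\theta_H$. Hence, for fixed $N$, uniformly in $H$, in feasible $S$ and in $\|\tilde S\|\le C$,
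$$\mathbb E\min_\theta\{H+N\Psi_S^L+z_{\tilde S}'\theta\}-\min H=N\Psi_S^L(\theta_H)-\kappa_H(\tilde S)+o(1).\tag{12}$$
We call $N\Psi_S^L+z_S'\theta$ a surrogate block, and write
$$J_H(S)=\min_\theta\{H+N\Psi_S^L+z_S'\theta\}-\min H.$$

For $n\ge N^2$, split the subjects into blocks of size $N$ or $N+1$. We replace them one at a time by surrogate blocks of the same size, using independent Gaussian vectors. At each step, $H$ is $nR$ plus all the other blocks. We write the estimates for size $N$; those for size $N+1$ are the same.

*Lower bound.* Fix a feasible $S$. Given $H$, choose $\mu\in\mathcal U_L$ with $\Sigma(\mu)\preceq S$ and $\mathcal D(\theta_H,\mu)\ge\Psi^L_S(\theta_H)-1/N$. A minimum is concave in its linear term, so replacing $z_S$ by $z_{\Sigma(\mu)}$ can only increase its expectation. Since $\|\Sigma(\mu)\|\le C$, (12) gives $\mathbb EJ_H(S)\le a_H+1+o(1)$.

Let $\epsilon>0$. By Proposition B.2, $\mathbb EI_H\ge\mathbb EJ_H(S)-\epsilon N$ for large $N$ and then large $n$, uniformly in $H$ and $S$. Use this $S$ for every block, conditioning on $H$ at each step. The sum of the Gaussian terms has covariance $nS$. We obtain $\mathbb EV_n^L\ge\mathcal L_n^L(S)-\epsilon$ for all $S$.

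*Upper bound.* Fix $\epsilon\in(0,1)$. Use (8) with small $\delta$, and take a finite net of the bounded set of matrices $\Gamma(\mu)$. This gives a family $\mathcal S$ of feasible matrices $\Sigma_\pi(\Gamma)+\epsilon I$ with the following properties. Their norms are at most $C$, their number is at most a constant $M$ independent of $n$, and every $\mu\in\mathcal U_L$ satisfies
$$\Sigma(\mu)\preceq S\preceq\Sigma(\mu)+2\epsilon I\quad\text{for some }S\in\mathcal S.$$
By (10) and (12), for large $n$,
$$a_H\le\max_{S\in\mathcal S}\mathbb EJ_H(S)+C\epsilon N.\tag{13}$$

Set $B=\epsilon^{-1}\log(2M)$ and $\lambda=B/N$. Since $I_H\le\sum_i\ell_i(\theta_H)$ and $a_H\ge-CN$,
$$\frac{I_H-a_H}N\le C\Big(1+\frac1N\sum_i\|u_{\theta_H,i}\|_\infty\Big).$$
Each exponential moment of the right side is bounded uniformly in $N$, $n$ and $H$. Together with Proposition B.2, this gives $\mathbb Ee^{\lambda(I_H-a_H)}\le2$ for large $N$ and then large $n$. By (13) and Jensen's inequality, for every $H\in\mathcal H_n$,
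$$\mathbb Ee^{\lambda I_H}\le2e^{C\epsilon B}\sum_{S\in\mathcal S}\mathbb Ee^{\lambda J_H(S)}.\tag{14}$$

Suppose that the first $j-1$ blocks have been replaced using deterministic matrices $S_1,\dots,S_{j-1}$. Let $\mathcal Z_{j-1}$ be the expectation of $e^{\lambda\min}$ for the resulting objective. The function $H$ obtained by deleting block $j$ is independent of that block. Multiply (14) by $e^{\lambda\min H}$ and average over $H$. Keeping the largest term of the sum, we find a *deterministic* $S_j\in\mathcal S$ with
$$\mathcal Z_{j-1}\le2Me^{C\epsilon B}\mathcal Z_j=e^{(C+1)\epsilon B}\mathcal Z_j .$$

After at most $n/N$ steps all blocks are replaced. Let $\bar S$ be the average of the $S_j$, weighted by block size. It has the form (4). Since $\mathcal D$ is concave and $\Sigma$ is convex in $\mu$, the map $S\mapsto\Psi^L_S(\theta)$ is concave. The expected final minimum is therefore at most $n\mathcal L^L_n(\bar S)$.

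The final minimum is also a $K$-Lipschitz function of a Gaussian vector with covariance $n\bar S\preceq CnI$. Gaussian concentration gives $\log\mathcal Z_{\rm final}\le\lambda n\mathcal L_n^L(\bar S)+C\lambda^2n$. By Jensen's inequality,
$$\mathbb EV_n^L\le\frac{\log\mathcal Z_0}{\lambda n}\le\mathcal L_n^L(\bar S)+C\epsilon+\frac{CB}N .$$
Choose $N\ge B/\epsilon$. Together with the lower bound, this proves both assertions. ∎

## D REMOVAL OF THE TRUNCATION

### D.1 The empirical problem

In this subsection $R$ is $\eta$-strongly convex. Constants $C$ depend on $K$ and $\eta$, but not on $L$, which is large.

For the Cox model, put $\vartheta_n=P_n[\Delta\delta_T]$ and
$$s_n(t,\beta,y)=P_n[Y(t)f_L(X(t)'\beta+y)]-y,$$
$$V_n^{L,*}=\min_\beta\Big\{\int\min_{y\in\mathbb R}s_n(t,\beta,y)\,\vartheta_n(dt)-P_n[\Delta X(T)'\beta]+R(\beta)\Big\}.$$
With the exponential in place of $f_L$, the inner minimum is $1+\log W_n(t,\beta)$ and we recover (2). For the piecewise exponential model, put $V_n^{L,*}=V_n^L$.

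In the Cox model, on $\mathcal E_n$ and for each $\|\beta\|\le K$, at least $n/(3K)$ subjects have $T_i=t_*$ and $\|X_i'\beta\|_\infty\le C$. This has two consequences.

First, $W_n(t,\beta)\ge1/C$ for all $t$, even after deleting one subject.

Second, $\partial_ys_n=P_n[Y\min(e^{X'\beta+y},L)]-1$ is positive for $y\ge C$. For $y<0$, Markov's inequality bounds it above by $e^{y/2}+CL/y^2-1$. So the minimizing $y$ satisfies
$$-C\sqrt L\le y\le C.\tag{15}$$

**Lemma D.1 (TRUNCATING THE EXPONENTIAL).** In both models $V_n^{L,*}\le\min\mathfrak L_n$, and for large $n$,
$$\mathbb E\big[(\min\mathfrak L_n-V_n^{L,*})\mathbf 1_{\mathcal E_n}\big]\le C(\log L)^{-1/3}.$$

*Proof.* The first claim follows from $f_L\le\exp$. Work on $\mathcal E_n$, and write $\hat u_i=u_{\hat\theta_n,i}$. In the piecewise exponential model let $m_i=Y_ie^{\hat u_i}$ and $\hat\vartheta=\vartheta$. In the Cox model let $m_i=Y_ie^{\hat u_i}/W_n(\cdot,\hat\beta_n)$ and $\hat\vartheta=\vartheta_n$. Put $M_i=\int m_i\,d\hat\vartheta$.

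Let $\theta^{(i)}$ be the minimizer after deleting subject $i$, keeping the normalization $1/n$. Restoring that subject adds $A_i+B_i$ to $n$ times the objective. Here $B_i$ is the subject's own event term, which is $C\sqrt n$-Lipschitz, and $A_i$ is the contribution of the subject's time at risk.

In the piecewise exponential model $A_i=\int Y_ie^{u_{\theta,i}}d\vartheta$. In the Cox model, with $W_n^{(i)}$ the risk sum without subject $i$,
$$A_i=\sum_{j\ne i}\Delta_j\log\frac{W_n(T_j,\beta)}{W_n^{(i)}(T_j,\beta)} .$$
In both cases
$$A_i(\hat\theta_n)\ge M_i-1,\qquad A_i(\theta^{(i)})\le C\exp\|u_{\theta^{(i)},i}\|_\infty.$$
For the Cox model these follow from $1-1/x\le\log x\le x-1$ and $W_n^{(i)}\ge1/C$.

Optimality of $\hat\theta_n$ and strong convexity of the deleted objective give
$$(A_i+B_i)(\hat\theta_n)+\frac{n\eta}2\|\hat\theta_n-\theta^{(i)}\|^2\le(A_i+B_i)(\theta^{(i)}).$$
The quadratic term absorbs the change in $B_i$, up to a constant. Hence $M_i\le C\exp\|u_{\theta^{(i)},i}\|_\infty$. Since $\theta^{(i)}$ is independent of $O_i$, (A2) yields $\mathbb E[M_i^3\mathbf 1_{\mathcal E_n}]\le C$.

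Let $r_i=\int(m_i-L)_+d\hat\vartheta\le M_i$. It vanishes unless $\|\hat u_i\|_\infty\ge\log L-C$, which happens for a fraction at most $C/\log^2L$ of the subjects. By Hölder's inequality,
$$(P_nr^2)^{1/2}\le C(P_nM^3)^{1/3}(\log L)^{-1/3}.\tag{16}$$

Since $h$ increases on $[1,\infty)$, for all $m\ge0$ we have
$$f_L(x)\ge mx-h(m)-(m-L)_+x_+ .$$
Apply this with $m=m_i(t)$ at the minimizer of the truncated problem. In the Cox model the terms linear in $y$ cancel, because $P_nm(t)=1$.

In both models, the terms $mx-h(m)$ together with the event terms form the tangent at $\hat\theta_n$ of the untruncated loss. This tangent plus $R$ is at least $\min\mathfrak L_n$. By the upper bound in (15), the remaining term is at most $P_n[r(\|u_\theta\|_\infty+C)]\le C(P_nr^2)^{1/2}$. Now use (16). ∎

For the Cox model, refine a $\delta$-partition so that every cell is a single point or satisfies $P[T\in I_a]\le\delta^2$. The number of cells remains bounded in $n$.

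Let $V_n^{L,\rho,\pi}$ be the value of the problem in Appendix C with the following choices. The measure is $\vartheta(dt)=P[T\in dt,\Delta=1]$, the vector $\psi$ consists of the cell indicators, and the penalty is $R(\beta)$ together with the constraint $\max_a|\omega_a|\le\rho$.

**Lemma D.2 (FINITELY MANY BASELINE PARAMETERS).** If $[-\rho,\rho]$ contains the interval (15), then
$$\mathbb E\big[|V_n^{L,*}-V_n^{L,\rho,\pi}|\mathbf 1_{\mathcal E_n}\big]\le C_{L,\rho}\,\delta+o(1).$$

*Proof.* On $\mathcal E_n$, uniformly in $\|\beta\|\le K$ and $|y|\le\rho$, the difference $|s_n(t,\beta,y)-s_n(t^\pi,\beta,y)|$ is at most
$$e(t)=L\sup_{\|\beta\|\le K}P_n|(X(t)-X(t^\pi))'\beta|+C_{L,\rho}\big(P_n|Y(t)-Y(t^\pi)|\big)^{1/2}.$$
For fixed $t$, symmetrization, contraction and Lemma A.1(a) bound the mean of the supremum by $C\delta(1+\sqrt{p/n})$. Thus $\mathbb Ee(t)\le C_{L,\rho}\delta$.

Deleting subject $i$ changes $e$ uniformly by at most $C_{L,\rho}(\sqrt{b_i}/n+n^{-1/2})$. The other subjects are independent of $T_i$. Therefore
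$$\mathbb E\int e\,d(\vartheta+\vartheta_n)\le C_{L,\rho}\delta+o(1),$$
and at this cost we may replace $t$ by $t^\pi$ in $s_n$ in both problems.

Both problems then have one baseline parameter per cell. They differ only in having $\vartheta_n(I_a)$ or $\vartheta(I_a)$ as weights of uniformly bounded terms. These weights differ by $O(n^{-1/2})$ in mean. ∎

### D.2 The surrogate problem

Here constants $C$ depend only on $K$. For a class $\mathcal V$ and a cost $c\ge0$, let $\mathcal L_n[\mathcal V,c]$ be defined as in (3), with $\mathcal V$ in place of $\mathcal U$ and $\mathcal D-c$ in place of $\mathcal D$. We omit $c$ when it is zero.

By Fan's theorem applied to $\omega$ and $\mu$, the surrogate of $V_n^{L,\rho,\pi}$ in Proposition C.1 is $\mathcal L_n[\mathcal U_L,c_\rho]$, where
$$c_\rho(\mu)=\rho\sum_a\Big|\int_{I_a}(\mathbb E\mu-1)\,d\vartheta\Big| .$$

**Lemma D.3 (STABILITY OF THE SURROGATE).** Let $\epsilon>0$. The following hold uniformly in $n$ and $R$.

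(a) In both models, for large $L$, we have $\mathcal L_n-\epsilon\le\mathcal L_n[\mathcal U\cap\mathcal U_L]\le\mathcal L_n$.

(b) In the Cox model, for fixed $L\ge K$, all large $\rho$ and all small $\delta$,
$$\mathcal L_n[\mathcal U\cap\mathcal U_L]\le\mathcal L_n[\mathcal U_L,c_\rho]\le\mathcal L_n+\epsilon .$$

*Proof.* The inequalities without $\epsilon$ follow from inclusion of the classes, since $c_\rho=0$ on $\mathcal U$.

*An entropy bound.* Put $\mathrm{Ent}(\mu)=\mathbb E\int h(\mu)d\vartheta\ge-K$. From $2\mu|x|\le h(\mu)+e^{2|x|}$ and (A2),
$$|\mathcal D(\theta,\mu)+\mathrm{Ent}(\mu)|\le\tfrac12\mathrm{Ent}(\mu)+C\qquad(\|\theta\|\le K).\tag{17}$$
Every surrogate in the lemma is at least $-C$. To see this, take $S=\Sigma(\mu_0)$, with $\mu_0=0$ in the piecewise exponential model and $\mu_0=Y/\mathbb EY$ in the Cox model.

Let $S$ have value within $1$ of the supremum. Evaluating the objective at a minimizer of $R$ and using (17), we find $\mu$ with $\Sigma(\mu)\preceq S$ and $\mathrm{Ent}(\mu)+c(\mu)\le C$. By (17), $\Psi_S\ge-C$ on the whole ball. Applying (17) once more, the supremum defining $\Psi_S$ on the ball may be restricted to
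$$\mathrm{Ent}(\mu)+c(\mu)\le C.\tag{18}$$

Replacing $S$ by $S+sI$ in the Gaussian term changes a value by at most $C\sqrt s$. It therefore suffices to map each $\mu$ satisfying (18) to some $\tilde\mu$ in the target class such that, with $s$ small,
$$\Sigma(\tilde\mu)\preceq\Sigma(\mu)+sI,\qquad\mathcal D(\theta,\tilde\mu)\ge\mathcal D(\theta,\mu)-s\quad\text{for }\|\theta\|\le K.\tag{19}$$

*Part (a).* Put $M=\int\mu\,d\vartheta$ and $B=\sqrt{\log L}$. By (18), $\mathbb EM\le C$ and $\mathbb E\int\mu\mathbf 1[\mu>x]d\vartheta\le C/\log x$ for $x>1$. Let
$$\mu_1=\mu\,\mathbf 1[\mu\le L-K]\,\mathbf 1[M\le B].$$
On $\{M>B\}$ we have $|\nu_{\mu_1}|\le1$, and on $\{M\le B\}$ we apply (7). This gives
$$\Sigma(\mu_1)\preceq\Sigma(\mu)+C\Big(\frac1B+\frac B{\log L}\Big)I.$$
The set where $\mu_1\ne\mu$ has $P\otimes\vartheta$-measure at most $C/B$. Since $\mu u-h(\mu)\le e^u$, the Cauchy–Schwarz inequality gives $\mathcal D(\theta,\mu_1)\ge\mathcal D(\theta,\mu)-C/\sqrt B$. This settles the piecewise exponential model.

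In the Cox model we must restore the normalization. Put $e(t)=1-\mathbb E\mu_1(t)\in[0,1]$. Splitting at $\mu=\sqrt B$ shows that
$$\int e\,d\vartheta\le\frac C{\log B}+\frac C{\sqrt B}.$$
Let $\tilde\mu=\mu_1+eY/\mathbb EY$, which lies in $\mathcal U\cap\mathcal U_L$ by (A4). The added term is at most $Ke(t)$, and $h(\tilde\mu)-h(\mu_1)\le Ke(t)(\mu_1+K)$. By (7), (A2) and $\mathbb E\mu_1\le1$, the additional error in (19) is at most $C\int e\,d\vartheta$.

*Part (b).* Let $\mu\in\mathcal U_L$ satisfy (18). Replace it by its $\vartheta$-average $\mu_1$ on each cell, taking $\mu_1=0$ on null cells. The entropy does not increase, and the cell masses of the residual are unchanged. By Lemma A.1(a) and (8), the inequalities (19) hold for $\mu_1$ with $s=CL^2\delta$. Moreover (18) gives $\int|\mathbb E\mu_1-1|d\vartheta\le C/\rho$.

Put $\mu_2=Y\mu_1$. It can differ from $\mu_1$ only on the cell containing $T$, and only if that cell is not a point. Hence $\mathbb E\int|\mu_2-\mu_1|d\vartheta\le L\delta^2$.

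Finally, let $\tilde\mu=\mu_2/\mathbb E\mu_2$ at times when $\mathbb E\mu_2>1$, and $\tilde\mu=\mu_2+(1-\mathbb E\mu_2)Y/\mathbb EY$ at other times. Then $\tilde\mu\in\mathcal U$, $\tilde\mu\le L+K$ and
$$\mathbb E\int|\tilde\mu-\mu_1|\,d\vartheta\le C(1/\rho+L\delta^2).$$
On functions bounded by $L+K$, both $\mathcal D(\theta,\cdot)$ and $\Sigma$ are uniformly continuous for this distance. By (A2) and (7), the modulus depends only on $K$ and $L$. This proves (19). ∎

### D.3 Proof of Theorem 1

Adding a small ridge term, we may assume that $R$ is strongly convex. Fix an error tolerance and an exceptional probability. Choose $L$ large enough for Lemmas D.1 and D.3(a).

In the piecewise exponential model $\mathcal U\cap\mathcal U_L=\mathcal U_L$. Lemma D.1, Proposition C.1 and Lemma D.3(a) give, in turn,
$$\min\mathfrak L_n\approx V_n^L\approx\mathcal L_n^L\approx\mathcal L_n .$$
For large $n$, each approximation holds within the tolerance, outside the exceptional probability.

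In the Cox model, next choose $\rho$ large enough for (15) and Lemma D.3(b). Then choose $\delta$ small enough for Lemmas D.2 and D.3(b). Proposition C.1 applies with a larger fixed ball, and
$$\min\mathfrak L_n\approx V_n^{L,*}\approx V_n^{L,\rho,\pi}\approx\mathcal L_n[\mathcal U_L,c_\rho]\approx\mathcal L_n .$$

Proposition C.1 supplies a nearly optimal matrix of the form (4) for the truncated surrogate. Passing to $\mathcal L_n$ leaves this matrix unchanged in the first model. In the second it adds a multiple of $I$, by (19). This proves the last assertion. ∎

## E CONVERGENCE OF THE MINIMIZER

We prove Theorem 2, writing $\mathcal L_n\{R\}$ to show the dependence on the penalty.

By Lasry–Lions regularization [25], a bounded 1-Lipschitz function on a Hilbert space is uniformly within $\epsilon$ of a 1-Lipschitz function whose gradient is $C_\epsilon$-Lipschitz. The constant does not depend on the dimension. Only the values of $F_n$ on the ball matter, so we may assume that $F_n$ has this smoothness.

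For $|s|\le\eta/C_\epsilon$ the penalty $R+sF_n$ is convex, and Theorem 1 applies to it. The objective inside (3) is $\eta$-strongly convex. Using the matrix $S_n$ for the perturbed problem gives
$$\mathcal L_n\{R+sF_n\}\ge\mathcal L_n\{R\}+s\,\mathbb EF_n(\tilde\theta_n)-\frac{s^2}{2\eta}-o(1).\tag{20}$$
On the other hand, $\min(\mathfrak L_n+sF_n)\le\min\mathfrak L_n+sF_n(\hat\theta_n)$. Theorem 1 for the two penalties now yields
$$s\big(F_n(\hat\theta_n)-\mathbb EF_n(\tilde\theta_n)\big)\ge-\frac{s^2}{2\eta}-o_P(1).$$
Use both signs of $s$, and let $|s|\to0$. ∎

## F PROOFS OF THE COROLLARIES

### F.1 Corollary 1

Let $\bar\nu_\mu=\nu_\mu([0,t_*])$, so that $\Sigma(\mu)=\mathbb E[\bar\nu_\mu^2]\,\Sigma_X$. Replace $S$ by the largest multiple $\phi^2\Sigma_X\preceq S$. This leaves $\Psi_S$ unchanged and, by Jensen's inequality, cannot lower $\mathcal L_n(S)$.

Fix $\theta$. The function $s\mapsto\Psi_{s\Sigma_X}(\theta)$ is concave, nondecreasing and bounded above. By biconjugation in one variable,
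$$\lim_{s\downarrow\phi^2}\Psi_{s\Sigma_X}(\theta)=\inf_{\tau>0}\Big\{\frac{\tau\phi^2}2+\sup_{\mu\in\mathcal U}\Big[\mathcal D(\theta,\mu)-\frac\tau2\mathbb E\bar\nu_\mu^2\Big]\Big\}.\tag{21}$$
Using this right limit in place of $\Psi_{\phi^2\Sigma_X}$ does not change the supremum over $\phi$, since the Gaussian term is continuous in $\phi$ uniformly on the ball.

It remains to compute the inner supremum. Put $x=X'\beta$, and let $U_\omega$ be the minimizer defining $\mathcal M_{g_\omega}(x,\tau)$. Then
$$x-U_\omega=\tau(\Lambda_\omega(T)e^{U_\omega}-\Delta),\qquad U_\omega\le x+\tau.\tag{22}$$
In the Cox model $\mathbb E\int\omega\,d\nu_\mu=0$, so any bounded $\omega$ may be added to $u_\theta$ without changing $\mathcal D$. In both models we have the inequalities
$$\mu(U_\omega+\omega)-h(\mu)\le Ye^{U_\omega+\omega},\qquad(x-U_\omega)\bar\nu_\mu-\frac\tau2\bar\nu_\mu^2\le\frac{(x-U_\omega)^2}{2\tau}.$$
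They bound the supremum by $\mathbb E[\mathcal M_{g_\omega}(x,\tau)-\Delta\omega(T)]$. Both are equalities for $\mu=Ye^{U_\omega+\omega}$. By (22) and dominated convergence, truncations of this $\mu$ approach the bound. This settles the piecewise exponential model.

For the Cox model we need a bounded $\omega$ for which this $\mu$ has mean one. Equivalently, we need a fixed point of
$$\mathcal T\omega(t)=-\log\mathbb E[Y(t)e^{U_\omega}].$$
The map $\mathcal T$ preserves order, and it is bounded below by the constant $\omega_-=-\log\mathbb Ee^{x+\tau}$. For constant $\omega=\rho\to\infty$, (22) shows that $e^{\rho+U_\rho}\to\infty$ on $\{T=t_*\}$. By (A4) and Fatou's lemma, $\mathcal T\rho\le\rho$ for large $\rho$.

The iterates of $\mathcal T$ started at $\omega_-$ therefore increase and stay bounded. Their limit is a fixed point, by dominated convergence. For this $\omega$, the functions $Y\min(e^{U_\omega},L)/\mathbb E[Y\min(e^{U_\omega},L)]$ lie in $\mathcal U$ and approach the bound as $L\to\infty$. So the supremum in (21) equals the minimum of the bound over $\omega$. ∎

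### F.2 Corollary 2

Here $\Sigma(\mu)=s(\mu)I$ with $s(\mu)=\mathbb E\iint\mathcal K\,d\nu_\mu d\nu_\mu$. As above, we may take $S=\phi^2I$.

Put $w=a'\beta$ and $v=\|\beta-wa\|$, so that $X'\beta=wZ+vQ$. Conditioning $\mu$ on $(Z,Q,T,\Delta)$ keeps it in $\mathcal U$, does not lower $\mathcal D$, and does not raise $s(\mu)$. Hence $\Psi_{\phi^2I}$ is a function of $(\phi,w,v,\omega)$ that does not depend on $n$. For feasible $\phi$ it is continuous and convex in $(w,v,\omega)$. It is concave in $\phi$, because $\sqrt{s(\mu)}$ is convex in $\mu$.

By Lemma D.3(a), we may restrict $\phi$ to a bounded interval at an arbitrarily small cost. Minimizing over the direction of $\beta-wa$ turns the Gaussian term into $-\phi v\sqrt\zeta$, with a uniform error that tends to zero in mean. Thus $\mathcal L_n$ converges to
$$\sup_\phi\min_{w,v,\omega}\Big\{\Psi_{\phi^2I}-\phi v\sqrt\zeta+\frac\eta2(w^2+v^2)+\frac\alpha2\|\omega\|^2\Big\},$$
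where the minimum is over the part of the ball with $v\ge0$.

Fan's theorem exchanges the supremum and the minimum. By Theorem 1 and Lemma A.2 the result is the same for all large radii, so the ball can be dropped. For given $\mu$ the best choice is $\phi=\sqrt{s(\mu)}$, which gives (5). If $\mathcal K\equiv1$, using (21) and the computation after it instead gives (6). ∎

### F.3 Corollary 3

Label the two designs 1 and 2, in either order. Put
$$\epsilon_n=\Big(\max_ja_j^2+\frac{\log n}n\Big)^{1/4}.$$
For $\theta$ in the ball, let $J=\{j:|\beta_j|>\epsilon_n\}$, and let $\theta^\circ$ be $\theta$ with the coordinates $\beta_J$ set to zero. Since $|J|\le K^2/\epsilon_n^2$, we have $\|a_J\|\to0$ and $\mathbb E\sup_\theta|G'(\beta-\beta^\circ)|/\sqrt n\to0$. All errors below are uniform in $\theta$.

By the central limit theorem, as in Step 3 of Lemma B.1, we can couple the coordinates outside $J$ so that $X^{1\prime}a-X^{2\prime}a$ and $X^{1\prime}\beta^\circ-X^{2\prime}\beta^\circ$ tend to zero in $L^2$. We take $X^1_J$ and $X^2_J$ independent of each other and of those coordinates. Continuity of $P_0$ then lets us couple the outcomes so that they agree with probability $1-o(1)$. In this coupling $X^1_J$ is independent of $O^2$, and the two measures $\vartheta$ differ by $o(1)$ in total variation.

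Fix $L$, and let $\mu^2\le L$ belong to the class $\mathcal U$ of design 2. Use $\mu^2Y^1$ for design 1. The total variation distance between the two residuals is bounded and tends to zero in probability. Also $\mathbb E[\bar\nu_{\mu^2}X_J^{1\prime}\beta_J]=0$ by independence.

Now condition on $O^1$, which does not lower $\mathcal D$ or raise $\Sigma$. In the Cox model, restore the normalization as in Lemma D.3(a); the deficit is $o(1)$. We obtain $\mu^1$ in the class $\mathcal U$ of design 1 with
$$\mathcal D^1(\theta,\mu^1)\ge\mathcal D^2(\theta^\circ,\mu^2)-o(1),\qquad\Sigma^1(\mu^1)\preceq\Sigma^2(\mu^2)+o(1)I .$$

Let $F_n$ be smooth as in Appendix E. Separability gives $R(\theta)\ge R(\theta^\circ)+\frac\eta2\|\theta-\theta^\circ\|^2$, and hence
$$(R+sF_n)(\theta)\ge(R+sF_n)(\theta^\circ)-\frac{s^2}{2\eta}.$$
When $\mu^2\le L$, only matrices $S=\phi^2I$ with $\phi\le KL+1$ are needed. Combine these bounds, and then let $L\to\infty$ using Lemma D.3(a). For small $|s|$ this gives
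$$\mathcal L^1_n\{R+sF_n\}\ge\mathcal L_n^2\{R+sF_n\}-\frac{s^2}{2\eta}-o(1).\tag{23}$$

Taking $s=0$ in both orders and applying Theorem 1 proves the first claim.

For the second, let design 2 be Gaussian and combine (23) with (20). The argument of Appendix E gives $F_n(\hat\theta_n)-\mathbb EF_n(\tilde\theta_n^G)\to0$ in probability. Theorem 2 gives the same for $\hat\theta_n^G$, which completes the proof. ∎
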